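# Matroid Bandits in Small Space: Minimax Regret with Memory Nearly Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-weight basis of a matroid with $L$ items and rank $K$ can be found while storing only $K+1$ items. When the weights have to be learned from semi-bandit feedback, the standard algorithms store a statistic for each of the $L$ items. We show that this is unnecessary. We give an algorithm that, on every matroid, keeps $\tilde O(K)$ bits between episodes and has regret $\tilde O(\sqrt{KLn})$ in $n$ episodes. The guarantee holds for every weight sequence that is fixed in advance, and hence also for i.i.d. weights with arbitrary dependence between items. Both bounds are optimal up to logarithmic factors. Unlimited memory cannot improve the regret, and with $o(K\log(L/K))$ bits the regret is linear in $n$.

## 1 Introduction

Kveton et al. [19] introduced *matroid bandits*. In each episode a learner chooses a basis of a matroid, such as a spanning tree, and then collects and observes the weights of the chosen items. Their motivation was scale, since greedy methods remain usable on very large problems. They showed that an optimistic greedy method, OMM, has regret $\tilde O(\sqrt{KLn})$.

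One advantage of the greedy method is lost in OMM. Offline, a single pass with $K+1$ stored items finds the best basis. OMM stores $L$ statistics, and so does mirror descent [1], which has the same regret for adversarial weights. We ask whether learning a basis requires more memory than storing one.

Up to logarithmic factors, it does not. **On every matroid, $\tilde O(K)$ bits suffice for regret $\tilde O(\sqrt{KLn})$ against any oblivious adversary.** The earlier small-memory regret bounds that we know of concern the choice of a single expert or arm (Section 5).

Rank $K>1$ brings a new obstacle. To reach the optimal regret, the learner must test about $K$ unfamiliar items at once. Suppose that any $K$ items form a basis, that $K-1$ items are excellent, and that the rest are equally mediocre. Testing one mediocre item is free, but testing two evicts an excellent one. Such bottlenecks may appear and vanish at any time. Moreover, the learner cannot simply react to the bottlenecks among its stored items. Whether an item is forgotten would then depend on its own presence in memory, which invalidates the sampling arguments.

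We make three contributions. First, we summarize each time interval by one weighted basis, which assigns a *price* to every item, and we sample the weight that items earn above their prices. Second, we prove an exchange theorem that says when many items can be tested together at small cost. Third, we remove the bottlenecks by raising a few prices. These increases are chosen by a sequence of independent samples, each of which needs at most half as many as the previous one.

Throughout, $v(Z)=\sum_{e\in Z}v(e)$, $|v|$ is the $\ell_1$ norm, and $\{v>y\}=\{e:v(e)>y\}$. A multiset is identified with its vector of multiplicities. The notation $\tilde O$ hides powers of $\log(2Ln)$.

## 2 Matroids

Let $M$ be a matroid of rank $K$ on $E=\{1,\dots,L\}$, given by an independence oracle. Loops can be ignored, so we assume that there are none. We write $\mathrm{rk}$ for the rank function and $\mathrm{rk}(Z\mid X)=\mathrm{rk}(Z\cup X)-\mathrm{rk}(X)$. The latter is nonincreasing in $X$. A *flat* is a set equal to its span.

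Let $\mathcal P$ be the convex hull of the independent sets. We use three facts due to Edmonds [8].

- $\mathcal P=\{x\ge0: x(Z)\le \mathrm{rk}(Z)\text{ for all }Z\}$.
- For $x\in\mathcal P$, there is a unique largest set $Z$ that is *tight*, meaning $x(Z)=\mathrm{rk}(Z)$. It is a flat.
- For $v\ge0$, every maximal vector of $\mathcal P$ below $v$ has norm
$$|v|-\max_Z\,(v(Z)-\mathrm{rk}(Z)).\tag{1}$$

The *closure* of a vector $v$ is
$$\mathrm{cl}(v)(e)=\max\{y: e\in\mathrm{span}\{v\ge y\}\}.$$
Closure is monotone, and $\mathrm{cl}(v)\ge v$. A *price* is a nonnegative integer vector $p$ with $\mathrm{cl}(p)=p$. Each set $\{p>y\}$ is then a flat.

A maximum-weight basis for $v$ contains a spanning subset of every $\{v\ge y\}$. Therefore $\mathrm{cl}(v)$ can be stored as $K$ items and their values.

## 3 Matroid Bandits

### 3.1 Model

Weights $w_1,\dots,w_n\in[0,1]^L$ are fixed in advance, and $n$ is known. In episode $t$, the learner chooses a basis $A^t$ and observes $w_t(e)$ for $e\in A^t$. Its regret is
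$$R(n)=\max_{A^*}\ \mathbb E\sum_{t=1}^n\big(w_t(A^*)-w_t(A^t)\big),$$
where $A^*$ ranges over bases. Its *memory* is the largest number of bits that it carries between episodes. A bound for all fixed sequences also holds in the i.i.d. model of [19], by conditioning on the weights.

We make four harmless simplifications.

- The weights are binary, since each can be replaced by an independent coin with the same mean.
- The learner may choose any independent set, since extending it to a basis cannot hurt.
- We have $n=2^d$, after padding with zero weights.
- We have $n\ge L/K$, since otherwise $R(n)\le Kn\le\sqrt{KLn}$.

### 3.2 Algorithm

We call the algorithm *Sampled Matroid Maximization* (SMM). Informally, the price of an item on an interval is what the stored items could earn in its place. *Particles* sample the units of weight above the prices. *Jobs* measure the sampled items, and *players* choose the bases that make these measurements. The construction is repeated at several *levels* of accuracy. Each level uses the coarser ones to keep its exploration cheap.

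**Nodes.** A *node* is a dyadic interval $F\subseteq[n]$. Its *scale* is $\log_2|F|$, its left and right children are $F_1$ and $F_2$, and $W_F=\sum_{t\in F}w_t$. A sum over the children of a leaf is zero.

The leaf $\{t\}$ is processed just before episode $t$. The other nodes that end at $t$ are processed just after it, smallest first.

**Parameters.** Let $\lambda=\lceil C\log_2(2Ln)\rceil$ for a large absolute constant $C$. Let $\tau$ be the power of two in $(Kn/2L,\,Kn/L]$. The levels are $k=0,\dots,d$, and larger $k$ is coarser. Define
$$\tau_k=2^k\tau,\qquad h_k=2^k\lceil4\lambda^5\sqrt\tau\rceil,\qquad \kappa_k=2(k+1)h_k,$$
$$B_k=2\lambda^7h_k,\qquad \beta_k=5B_k,\qquad \gamma_k=\frac{K\lambda}{LB_k}.$$
We now fix a level and drop $k$ from $h,\kappa,B,\beta,\gamma$. A node $F$ is *short* if $|F|\le\tau_k$. It is a *window* if $h<|F|\le\tau_k$.

Each scale has $\lambda+2$ *stages*: a pricing stage, a guide stage and $\lambda$ test stages, in this order. We number all stages $s=1,2,\dots$ by increasing scale. There are fewer than $\lambda^2$. For $s\le\lambda^2$ and $0\le r\le\lambda+1$, put
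$$a_s=s\lambda^5h,\qquad b_s=(\lambda+2s)h,\qquad m_r=B+2(\lambda+1-r)h,\qquad \theta_r=\lceil\lambda^4(1+5/\lambda)^r\rceil.$$
Then $a_s\le B/2$, $\ \kappa_{k+1}\le b_s\le3\lambda^2h$, $\ B\le m_r\le2B$, and $\theta_r\le200\lambda^4$.

**Jobs.** A job consists of an item and a node. Jobs are started in Step 5 below. Those started by one stage on one right child $J$ form a *team*. The *type* $r$ of the team is

- $0$ for the guide stage of the scale of $J$;
- $1,\dots,\lambda$ for the test stages of that scale;
- $\lambda+1$ for every stage of a larger scale.

The guide team also contains a copy of every job started at a coarser level, restricted to $J$. The *pool* $P_F^k$ is the set of items that have a job, at some level $\ge k$, on a node containing $F$. We write $P_t^k$ for $P_{\{t\}}^k$.

Let $F$ be a short node inside the node of a job with item $e$. We call $F$ *clean* if the job has not failed at a proper subnode of $F$. In that case the job has an estimate $D_F$ of $W_F(e)$, with $D_F=0$ when $|F|\le h$. The job *fails* at a clean $F$ if
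$$D_F<q_F^r(e)-m_r\quad(\text{types }r\le\lambda),\qquad\quad D_F<p_F(e)-m_{\lambda+1}\quad(\text{type }\lambda+1),$$
where the prices $q_F^r$ and $p_F$ are defined below.

Let $I$ be a window inside the job's node, and let $F\subseteq I$. The job *survives* $(F,I)$ if it has not failed at any subnode of $I$ processed up to and including $F$.

**Particles.** A particle has a stage $s$, an item $e$ and an integer height. At each leaf, for every $s$, every $e$ and every height in $(-a_{s+1},1]$, a particle is born independently with probability $\gamma$.

A *cut at* $F$ for this particle is $p_F(e)-U$, where $U$ is uniform on $\{a_s,\dots,a_{s+1}-1\}$ and is drawn afresh at each use. The particles that *arrive* at a leaf are those born there. The particles that arrive at an inner node $F$ are those kept at its children, with new heights.

- A particle from $F_1$ gains $\hat V_{F_2}+h$, where $\hat V_{F_2}$ is computed by its job on $F_2$.
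- A particle from $F_2$ gains a cut at $F_1$.

**Processing a node $F$.** The levels are handled from coarse to fine. Let $T_F^k$ be the set of all items boosted in Step 2 at level $k$. Define the monotone operators
$$\mathrm{cl}_F^{d+1}=\mathrm{cl},\qquad \mathrm{cl}_F^k(v)=\mathrm{cl}\big(\mathrm{cl}_F^{k+1}(v)+\beta_k1_{T_F^k}\big).$$
Steps 1 and 2 are run separately for each right child $J\supseteq F$. We suppress $J$ in the notation.

1. *Guide price.* Let $v(e)$ be the largest of $q_{F_1}^0(e)+q_{F_2}^0(e)$ and the values $D_F-\kappa-h$ of the guide jobs for $e$ for which $F$ is clean. Set $q_F=\mathrm{cl}_F^{k+1}(v)$.

2. *Boosts.* Let $q_F^r=\mathrm{cl}(q_F+\beta1_X)$, where $X$ contains the items boosted so far at $F$ by the teams of types $\le r$ on $J$. A job of type $r$ is *near* if $D_F\le q_F(e)+m_r$. For $T\subseteq E$ and an integer $y\in[\beta,\beta+\max q_F]$, define the *layer*
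$$\big\{e:\ q_F(e)\le y-\beta,\ \ e\in\mathrm{span}\big(\{f\in T:q_F(f)\ge q_F(e)\}\cup\{q_F>y\}\big)\big\}.$$
For $r=0,\dots,\lambda$ in turn, repeat the following while possible. Find a window $I\supseteq F$ and a layer that contains the items of more than $\theta_r|T|\tau_k/|I|$ jobs of team $r$ that are near and currently survive $(F,I)$. Then *boost* the items of $T$. We call this a boost *for* $I$, of *size* $|T|$.

3. *Price.* Let $p_F$ be the closure of the coordinatewise maximum of:
   - the vector $p_{F_1}+p_{F_2}$;
   - all the vectors $q_F^\lambda$;
   - the heights, minus $\lambda^2h$, of the arriving particles of the pricing stage of this scale.

4. *Values.* Each job of type $\lambda+1$ and stage $s$ whose node contains $F$ computes
$$\hat V_F=\max\big\{p_F(e)-a_s,\ \ D_F,\ \ \hat V_{F_1}+\hat V_{F_2}-b_s-h\big\}.$$
The second term is present only if $F$ is short and clean. The third is present only if $F$ is not a leaf.

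5. *Sampling.* Each stage $s$ after the pricing stage of this scale keeps those arriving particles whose height exceeds a cut at $F$. The guide and test stages of this scale also add $\mathrm{Bin}(3B/2-3a_s,\gamma)$ *padding* copies of every item. Each stage retains at most $10K\lambda$ particles and copies. If $F$ is a left child, each of them starts a job on the sibling of $F$. Only stages of larger scales pass their particles to the parent.

**Players.** Each level $k$ has one player for each triple of a stage, a job scale and a window scale. This player serves the teams of that stage and job scale, on the windows $I$ of that scale.

In episode $t$, its available items are $P_t^{k+1}$ and the items of its current team. It must propose $x_t\in\mathcal P$, supported on these items, such that
$$x_t(e)\ge\rho:=\frac{|I|}{\lambda^5\tau_k}\tag{2}$$
for the item $e$ of every job of the team that survives $(\{t\},I)$. If (2) is infeasible, the player ignores it. One more player, the *main* player, has the items $P_t^0$ and no such constraint.

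In each episode, one player is drawn independently. A player of level $k$ has probability $\pi=2^{-k}\lambda^{-4}$. There are at most $\lambda^4/4$ players per level, and the main player gets the remaining probability.

The drawn player chooses a random independent set $A^t$ with marginals $x_t$. Each job in (2) with $e\in A^t$ then adds $w_t(e)/(\pi\rho)$ to its estimate $D_I$, with probability $\rho/x_t(e)$.

Each player computes $x_t$ from its own observations by mirror descent, as specified in the proof of Lemma 2.

## 4 Analysis

We first reduce the regret to two properties: the prices are nearly as high as the weights, and the tested items are spread out in the matroid. We then prove these properties, and finally give the lower bounds.

### 4.1 Notation

There are always at most $S=K\lambda^5$ current jobs, not counting the guides' copies. All integers in SMM are bounded by a fixed polynomial in $L$, $n$ and $\lambda$. *With high probability* means except with probability $e^{-\lambda}$ times such a polynomial. This allows polynomially many union bounds, and for large $C$ the exceptional event contributes $O(1)$ to every expectation below.

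The value that the pool can attain is described by
$$\alpha_F^k=\mathrm{cl}_F^k\big(\max\{\alpha_{F_1}^k+\alpha_{F_2}^k,\ W_F-\kappa_k\}\big).$$
The second term is present only if $|F|\le\tau_k$, and only for items in $P_F^k$. In particular, $\alpha^{d+1}=0$. The total cost of the boosts is $\Xi=\sum_{k,F}\beta_k|T_F^k|$.

The noise-free version of $\hat V$ is
$$V_F^s=\max\{p_F-a_s,\ W_F,\ V_{F_1}^s+V_{F_2}^s-b_s\}.$$
The second term is present only for short nodes, and the third only for inner nodes. The vector $V_F^s$ is nonincreasing in $s$.

A vector $g\ge0$ is *$(\delta,\theta)$-sparse* for a price $q$ if, for all sets $Z$ and integers $y$,
$$g\big(Z\cap\{q\le y-\delta\}\big)\le\theta\,\mathrm{rk}\big(Z\mid\{q>y\}\big).\tag{3}$$
Taking $y$ large shows that $g\in\theta\mathcal P$.

The *net value* of $u_1,\dots,u_n\in\mathcal P$, with $u_0=u_{n+1}=0$, is
$$\mathrm{net}_\kappa(u)=\sum_{t=1}^n w_t\cdot u_t-\frac\kappa2\sum_{t=1}^{n+1}|u_t-u_{t-1}|.$$

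### 4.2 Regret Decomposition

We need two exchange properties.

**Lemma 1.**

(a) *If $c,z\ge0$ and $c+z\in\mathcal P$, then for every $v$ there is $z'\ge0$ with $c+z'\in\mathcal P$ and $v\cdot z'\ge\mathrm{cl}(v)\cdot z$.*

(b) *Let $x,g,f\ge0$ with $x+g\in\mathcal P$. Let $g+f$ be $(\delta,\frac12)$-sparse for a price $q$, where $\delta$ is a positive integer. Then there is $0\le x'\le x$ such that $x'+g+f\in\mathcal P$, $\ |x-x'|\le|f|$, and*
$$q\cdot(x-x')\le q\cdot f+\lambda\delta|f|.$$

The proof is in the Appendix. Part (b) says that a sparse vector can be inserted at nearly its price. The next theorem performs such insertions on all time scales at once.

**Theorem 1.** *Fix $\ell\in\{0,\dots,d+1\}$, a basis $A^*$ and a positive integer $\delta$. Let a vector $f_F\ge0$ be given for each node, and put $g_F=\sum_{J\supseteq F}f_J$. Suppose that whenever $f_F\ne0$, there is a price $q^*\ge\alpha_F^\ell$ such that $g_F$ is $(\delta,\frac12)$-sparse for $q^*$ and $W_F\ge q^*-\delta$ on the support of $f_F$.*

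*Then there are $u_t\in\mathcal P$ such that $u_t-g_{\{t\}}$ is nonnegative and supported on $P_t^\ell$, and*
$$\mathrm{net}_{\kappa_\ell}(u)\ge\alpha_{[n]}^\ell(A^*)-\Xi-\big((\lambda+1)\delta+3\kappa_\ell\big)\sum_F|f_F|.$$

*Proof.* Write $\alpha=\alpha^\ell$ and $\kappa=\kappa_\ell$. We pass a triple $(g,c,z)$ with $g+c+z\in\mathcal P$ down the tree, starting from $(0,0,1_{A^*})$. At a node $F$, the vector $c$ is supported on $P_F^\ell$ and is zero unless $|F|\le\tau_\ell$. Hence $W_F\le\alpha_F+\kappa$ on its support. The *promise* at $F$ is
$$W_F\cdot(g+c)+\alpha_F\cdot z.$$
We make two changes at $F$.

First, if $f_F\neq0$, apply Lemma 1(b) with $x=c+z$. Add $f_F$ to $g$, and take the removed mass from $c$ and $z$ in any way. A removed unit of item $e$ was promised at most $q^*(e)+\kappa$. So the promise drops by at most $((\lambda+1)\delta+\kappa)|f_F|$. The vector $g+c$ changes by at most $2|f_F|$ in norm.

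Second, write $\alpha_F=\mathrm{cl}_F^\ell(v)$ as in its definition, and apply Lemma 1(a) once for each closure. Coordinates in $\mathcal P$ are at most one, so this replaces $z$ by $z'$ with
$$v\cdot z'\ge\alpha_F\cdot z-\sum_k\beta_k|T_F^k|.$$
Let $c'$ be the part of $z'$ on the items where $v>\alpha_{F_1}+\alpha_{F_2}$. On these items $v=W_F-\kappa$. Move $c'$ from $z'$ to $c$.

Pass the resulting triple to both children. Their promises add up to $W_F\cdot(g+c)+v\cdot z'+\kappa|c'|$, with $c$ and $z'$ as before the move. At a leaf $\{t\}$, put $u_t=g+c$. The same expression then equals $w_t\cdot u_t$.

Finally, $u_t$ is the sum of the changes of $g+c$ at the nodes containing $t$. So the movement cost in the net value is at most $\kappa\sum_F(2|f_F|+|c'_F|)$. Summing over the tree cancels the terms $\kappa|c'_F|$ and proves the claim. ∎

The players compete with all such sequences simultaneously. Let $\eta=\lambda/h_0$.

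**Lemma 2.** *For a player drawn with probability $\pi$, there is a polynomially bounded random variable $\Gamma$ with $\mathbb E\,\Gamma\le O(\eta Sn/\pi+h_0)$ and the following property. With high probability, every sequence $u$ that obeys the player's constraints satisfies*
$$\mathrm{net}_{\kappa_0}(u)\le\sum_tw_t\cdot x_t+\Gamma.$$

The proof is in the Appendix.

### 4.3 Upper Bounds

**Accuracy.** Consider an estimate $D_I$, restricted to the episodes in which (2) is imposed for its job. Its error is a martingale with total conditional variance at most $|I|/(\pi\rho)\le h^2/(16\lambda)$. Since $|I|>h$, its increments are at most $h/(16\lambda)$. By Freedman's inequality [9], with high probability
$$|D_F-W_F(e)|\le h\quad\text{for all jobs and all clean }F,\tag{4}$$
as long as (2) has always been feasible.

We assume (4) below. This is not circular. Lemmas 3–6 use (4) only for the nodes processed so far, and Lemma 6 at the leaf $\{t\}$ shows that (2) is feasible in episode $t$. So (4) holds throughout, by induction on $t$.

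**Lemma 3.** *At level $k$:*

(a) *Every job of type $\lambda+1$ and stage $s$ satisfies $V_F^{s+1}(e)-h\le\hat V_F\le V_F^s(e)+h$.*

(b) *We have $q_F\ge\alpha_F^{k+1}$. If $F$ is short and lies inside the node of a guide job for $e$, then $q_F(e)\ge W_F(e)-\kappa_{k+1}$.*

(c) *We have $p_F\le\alpha_F^k$.*

These are deterministic inductions, given in the Appendix.

**Independence.** The *coins* of a stage in $F$ are the births and the variables $U$ of its particles born in $F$, together with its padding at $F$. Give each player its own random seed. Let $s_0$ be the pricing stage of the scale of $F$. The following hold by construction, whether or not (4) does.

- **(I1)** No level depends on a finer level.
- **(I2)** The prices $p$ on proper subnodes of $F$ do not depend on the coins in $F$ of stages $\ge s_0$. The price $p_F$ does not depend on those of stages $>s_0$.
- **(I3)** Let $F$ be a left child. On its sibling, the guide prices and the boosts of types $\le r$ do not depend on the coins in $F$ of any stage after that of type $r$.

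Indeed, a team of type $\lambda+1$ affects only its own particles and players at its level. A team of type $r\le\lambda$ never reads the prices $p$, and it is affected by no other team of its level on its node except those of smaller type. Finally, the teams on nodes containing $F$ were sampled before $F$ began.

For a node $F$, define the nonnegative vectors
$$\nu_s=\gamma\,\big(V_F^{s+1}-p_F+3B/2-2a_s\big).$$
A *product sample* is a random multiset formed by including each of finitely many copies of items independently.

**Lemma 4.** *Fix $F$ and $s>s_0$. Given the prices $p$ on $F$ and its subnodes, the coins of stage $s$ in $F$ define product samples $\Pi_s^-$ and $\Pi_s^+$ such that*
$$\mathbb E\,\Pi_s^+\le(1+1/\lambda)\,\nu_{s'}\quad\text{for all }s_0\le s'<s,$$
*and $\mathbb E\,\Pi_s^-\ge\nu_s$ if $s$ is padded at $F$. With high probability, the cap in Step 5 never binds, the multiset retained by stage $s$ lies between $\Pi_s^-$ and $\Pi_s^+$, and*
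$$\sum_e\big(V_F^{s_0+1}(e)-p_F(e)-\lambda^2h\big)^+\le2LB.\tag{5}$$

*Proof.* Run two auxiliary processes with the same coins and prices as the stage, but without a cap. In the *lower* process, a particle from a left child gains $V^{s+1}$ of the sibling. In the *upper* process, it gains $V^s+2h$. In both, particles evolve independently. Let $\Pi_s^\mp$ be the multisets that they keep, including any padding. By Lemma 3(a), the true heights and kept sets lie between those of the two processes until the cap binds.

Fix an item, and use subscripts $1,2$ for the children of a node $J$.

*Lower process.* Write $V=V^{s+1}$. Let $G_J(y)$ be the expected number of particles that arrive at $J$ with height above the integer $y$. We claim that
$$G_J(y)\ge\gamma(V_J-y)\qquad\text{for }y\ge p_J-a_{s+1}.\tag{6}$$
This is clear at a leaf.

At an inner node, let $y\ge p_1+p_2-a_{s+1}$, and let $c_1,c_2$ be cuts at the children. Since $2a_s\ge a_{s+1}$, we have $y-c_1\ge c_2$. Hence
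$$G_J(y)=\mathbb E\big[G_1(\max\{c_1,\,y-V_2\})+G_2(y-c_1)\big].$$
If $y-V_2\ge c_1$, apply (6) to the first term. Otherwise apply it to both terms. In either case,
$$G_J(y)\ge\gamma(V_1+V_2-y).\tag{7}$$
This gives (6), because $p_J\ge p_1+p_2$ and $V_J\le\max\{p_J-a_{s+1},\,V_1+V_2\}$.

By (6), at least $\gamma(V_F-p_F+a_s)$ particles are kept at $F$ in expectation. Padding raises this bound to $\nu_s$.

*Upper process.* We have $V_J^s\ge V_1^s+V_2^s-b_s$, and every cut at $J_1$ is at most $V_1^s$. By induction, the heights at a node $J$ of scale $i$ are at most
$$V_J^s+1+i(b_s+2h)\le V_J^s+\lambda^3h.$$

Suppose that at both children the expected number of particles of each height is at most $\mu$. A particle of height $y$ at $J$ can come from $J_1$ only if its cut at $J_1$ is below $y-V_2^s$. It can come from $J_2$ only if its cut at $J_1$ is at least $y-V_2^s-\lambda^3h$. A cut is uniform on $\lambda^5h$ values, so these two probabilities sum to at most $1+\lambda^{-2}$. The bound at $J$ is therefore $(1+\lambda^{-2})\mu$.

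Thus every height at every node carries at most $(1+1/\lambda)\gamma$ particles in expectation. Counting the heights above $p_F-a_{s+1}$ and adding the padding gives
$$\mathbb E\,\Pi_s^+\le(1+1/\lambda)\,\gamma\,\big(V_F^s-p_F+\lambda^3h+\lambda^5h+3B/2-2a_s\big)\le(1+1/\lambda)\,\nu_{s'}.$$

*Inequality (5) and the cap.* We use induction on the nodes. At a leaf, (5) is trivial. At an inner node, let $Y(e)$ be the larger of $p_1(e)+p_2(e)+\lambda^2h$ and the top height of item $e$ in the lower process of stage $s_0$.

Condition on the prices of the proper subnodes. By (I2) and (7), the $Y(e)$ are independent, and for all $y$,
$$\Pr[Y(e)\le y]\le\exp\big(-\gamma\,(V_1^{s_0+1}(e)+V_2^{s_0+1}(e)-y)\big).$$
Step 3 gives $p_F+\lambda^2h\ge\mathrm{cl}(Y)$. Lemma 7 in the Appendix now yields (5).

By (5), $|\nu_{s_0}|\le4K\lambda$. So each $\Pi_s^+$ has expected size at most $5K\lambda$. By Chernoff's bound, its size exceeds $10K\lambda$ with probability at most $e^{-\lambda}$. ∎

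Teams of type $\lambda+1$ make no boosts, and (I2) depends on this. The next lemma shows that they need none.

**Lemma 5.** *With high probability, the following holds for every team, every window $I$ and every $F\subseteq I$. If the team has type $r$, then the items of its near jobs that survive $(F,I)$ form a multiset that is $(\beta,\ \theta_r\tau_k/|I|)$-sparse for $q_F$.*

*Proof.* Suppose that (3) fails for $Z$ and $y$. Choose greedily, by decreasing $q_F$, a basis $T$ of the offending items modulo $\{q_F>y\}$. These items all lie in the layer of $(y,T)$, so the condition for a boost holds.

A boost raises the price of every item in its layer to at least $q_F+\beta$. Since $\beta>2m_r$, every job that the boost counts then fails. So Step 2 terminates, and the lemma holds for $r\le\lambda$. Moreover, **a job is counted by at most one boost for each window.**

It remains to treat type $\lambda+1$. Fix a right child $J$, a window $I\subseteq J$, and teams $\Pi,\Pi'$ on $J$ of types $r$ and $r+1$, where $1\le r\le\lambda$. Condition on all randomness except the coins of their two stages in the left sibling of $J$. By (I1)–(I3), this fixes the guide prices, the boosts of types below $r$, and the vector $\nu$ of the stage of $\Pi$.

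Associate with a boost of $\Pi'$ for $I$ at a node $F$ the items $e$ of its layer that satisfy
$$W_F(e)\le q_F(e)+m_r-h$$
and
$$W_{F'}(e)\ge q_{F'}^r(e)-m_r+h\quad\text{for all }F'\subseteq I\text{ processed up to and including }F.$$
Since $m_{r+1}=m_r-2h$, inequality (4) has two consequences.

- Every job counted by the boost has its item in this set.
- Every job of $\Pi$ with its item in this set is near and survives $(F,I)$.

Let $X$ be the union of these sets over the boosts of $\Pi'$ for $I$. Let $t'\ge1$ be the total size of these boosts, and put $\sigma=\tau_k/|I|\ge1$. Team $\Pi$ had no further boost available, so
$$\Pi'(X)>\theta_{r+1}\sigma t',\qquad \Pi(X)\le\theta_r\sigma t'.\tag{8}$$

Let $t$ be the total size of all boosts of $\Pi$ at nodes inside $I$, for any windows. The set $X$ is determined by the two lists of boosts. For a given value of $t+t'$, it therefore belongs to a fixed family of at most $e^{\lambda(t+t')}$ sets.

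A sum of independent indicators with mean $\mu$ deviates from $\mu$ by more than $\mu/\lambda+\lambda x$ with probability at most $2e^{-x}$. Apply this with $x=2\lambda(t+t')$ to the product samples of Lemma 4, and take a union bound over all the families. With high probability,
$$\Pi'(X)\le(1+4/\lambda)\,\Pi(X)+5\lambda^2(t+t').$$
Since $\theta_{r+1}-(1+4/\lambda)\theta_r\ge\lambda^3-2$, comparison with (8) gives
$$t'\le6t/\lambda.\tag{9}$$

Sum (9) over the windows. Each node lies in at most $d+1\le\lambda/12$ of them. So the total size of the boosts on $J$ at least halves from each test team to the next. It is polynomially bounded for type 1, and hence zero for type $\lambda$.

If a team of type $\lambda+1$ violated the lemma, it would satisfy the condition for a boost. The argument above applies to this single hypothetical boost, because $p_F\ge q_F^\lambda$. Then $t'\ge1$ and $t=0$, which contradicts (9). ∎

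Lemma 5 does not cover the items that are far above the guide price. The guide sample takes care of them.

**Lemma 6.** *With high probability, for every team of level $k$, every window $I$ and every $F\subseteq I$, there is a price $q^*\ge\alpha_F^{k+1}$ with the following property. If $\Pi$ is the multiset of items of the jobs that survive $(F,I)$, then $\rho\Pi$ is $(2\beta,\frac12)$-sparse for $q^*$, and $W_F\ge q^*-2\beta$ on $\Pi$.*

*Proof.* Every survivor satisfies
$$W_F(e)\ge q_F(e)-m_r-h.\tag{10}$$
All surviving guide jobs are near, by Step 1. So $q^*=q_F$ works for the guide team.

For any other team, let $\nu$ be the vector of the guide stage in Lemma 4. Give each item two copies. One has value $\alpha_F^{k+1}(e)$ and capacity 1. The other has value $W_F(e)$ and capacity $\nu(e)/\lambda$.

Starting from $x=0$, process the copies by decreasing value. Add each to $x$ as far as its capacity and $\mathcal P$ allow. Let $x^y$ be the vector after all values above $y$, and let $Z_y$ be its largest tight set. These nested flats define a price $q^*$ by $\{q^*>y\}=Z_y$.

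The copies of capacity 1 ensure that $q^*\ge\alpha_F^{k+1}$. By (I1) and (I2), $q^*$ does not depend on the coins that sample the teams.

*First, $q^*\le q_F+\kappa_{k+1}$ with high probability.* Fix $y$. Let $X$ consist of $\{\alpha_F^{k+1}>y\}$ and the items with $W_F>y$ in the lower guide sample. It contains each $e$ independently, with probability at least $1-e^{-\lambda x^y(e)}$.

Compare this with items that arrive at Poisson rates $x^y(e)$ for time $\lambda$. Since $Z_y$ is tight, the rank still missing from $Z_y$ decreases at a rate at least equal to its value. So $X$ spans $Z_y$ except with probability $Ke^{-\lambda}$. By Lemma 3(b), $q_F>y-\kappa_{k+1}$ on $X$, and hence on $Z_y$. Together with (10), this proves the last claim of the lemma.

*Second, consider the survivors with $W_F(e)>q^*(e)$.* The second copy of such an item was added in full, so $\nu(e)\le\lambda x(e)$. If a flat $Z\supseteq Z_y$ has $\mathrm{rk}(Z\mid Z_y)=j$, then $x(Z\setminus Z_y)\le j$.

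The upper sample of the team therefore has at most $2\lambda j$ such items in $Z\setminus Z_y$ in expectation. It has more than $8\lambda j$ with probability at most $e^{-4\lambda j}$. There are at most $L^j$ such flats. So this part of $\Pi$ is $(0,8\lambda)$-sparse for $q^*$, with high probability.

*Third, consider the survivors with $W_F(e)\le q^*(e)$.* They are near, by the first step. If $q^*(e)\le y-2\beta$, then (10) gives $q_F(e)\le y-\kappa_{k+1}-\beta$. Also $\{q^*>y\}\subseteq\{q_F>y-\kappa_{k+1}\}$. By Lemma 5, this part of $\Pi$ is $(2\beta,\ \theta_r\tau_k/|I|)$-sparse for $q^*$.

Finally, $\rho\,(8\lambda+\theta_r\tau_k/|I|)\le\frac12$. ∎

**Theorem 2 (regret and memory).** *For every matroid and every fixed sequence of weights, SMM uses $O(K\log^{11}(2Ln))$ bits of memory and has regret*
$$R(n)=O\big(\sqrt{KLn}\,\log^{18}(2Ln)\big).$$

*Proof.* Fix a basis $A^*$, put $W^*=W_{[n]}(A^*)$, and work on the high-probability events above.

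First, we bound the shortfall of the prices. Splitting $[n]$ into short nodes gives $V_{[n]}^s\ge W_{[n]}-b_sn/\tau_k$. Since $Kn/\tau_k\le2L$, inequality (5) and Lemma 3(c) give
$$\alpha_{[n]}^k(A^*)\ge W^*-3LB_k\qquad(k\le d).\tag{11}$$

Second, we bound the cost of the boosts. A job is counted at most once per window, so the boosts of one team for a window $I$ have total size at most $S|I|/(\lambda^4\tau_k)$. A level has fewer than $\lambda^4$ players, and the windows of each player are disjoint. Therefore
$$\Xi\le\sum_k\beta_k\,Sn/\tau_k=O(\lambda^6LB_0).$$

Third, we give each player a comparator. For the main player, Theorem 1 with $\ell=0$ and $f=0$ gives net value at least $W^*-3LB_0-\Xi$.

For a player of level $k$, fix a job and a window $I$. The episodes in which (2) applies to this job form a union of at most $d+2$ disjoint nodes $F$ such that the job survives $(F,I)$. If the job never fails in $I$, take $I$ itself. Otherwise, take the maximal subnodes of $I$ to the left of its first failed node, and the children of that node if it has any.

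Add $\rho1_e$ to $f_F$ for each of these nodes. Over all jobs and windows,
$$\sum_F|f_F|\le(d+2)\,S\rho\,n/|I|\le\lambda L/2^k.$$
By Lemma 6, Theorem 1 applies with $\ell=k+1$ and $\delta=2\beta_k$. It gives a sequence that obeys the player's constraints and has net value at least
$$\alpha_{[n]}^{k+1}(A^*)-\Xi-O(\lambda^2LB_0).$$
Replacing $\kappa_{k+1}$ by $\kappa_0$ only increases the net value.

Finally, we average over the players. The expected reward of SMM is the $\pi$-weighted sum of their values $\mathbb E\sum_tw_t\cdot x_t$. Level $k$ has total probability at most $2^{-k}$. By (11), the shortfall of $\alpha^{k+1}$ contributes at most $6LB_0$ for each $k<d$. For $k=d$, it contributes at most $2^{-d}Kn=K$.

By Lemma 2, each of the at most $\lambda^5$ players contributes a further $O(\eta Sn+h_0)=O(Lh_0)$. Hence
$$R(n)=O(\lambda^6LB_0)=O(\lambda^{18}L\sqrt\tau)=O(\lambda^{18}\sqrt{KLn}).$$

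For the memory, each player stores at most $S$ numbers of $O(\lambda)$ bits. This is $O(K\lambda^{11})$ bits in total. Including copies, there are $O(\lambda^2S)$ jobs, each with $O(\lambda)$ numbers. A price is needed only until the parent node is processed, so $O(\lambda^3)$ prices are stored at a time. Jobs and prices therefore take less space than the players. ∎

SMM runs in polynomial time. Closures are computed greedily. Finding a violation of (3) is submodular minimization. The players solve smooth convex programs over $\mathcal P$ to inverse-polynomial accuracy and decompose the solutions into independent sets [10].

### 4.4 Lower Bounds

Consider the partition matroid with $K$ blocks of $N=L/K\ge2$ items, in which a basis has one item from each block.

For $n\ge N$, there is a prior on $N$-armed Bernoulli bandits under which every learner has regret $\Omega(\sqrt{Nn})$ [2]. Use independent copies of this prior in the blocks. Every learner then has regret $\Omega(K\sqrt{Nn})=\Omega(\sqrt{KLn})$, whatever its memory. This is the known lower bound discussed in [1].

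A counting argument shows that the memory bound is also nearly tight.

**Theorem 3.** *If $N\ge64$, then every learner with $H\le\frac K4\log_2N$ bits of memory has $R(n)\ge Kn/2$ for some constant sequence of weights.*

*Proof.* Draw a basis $A^*$ uniformly, and let $w_t=1_{A^*}$ for all $t$. Fix an episode. Each of the at most $2^H$ memory states determines the marginals $x$ of the next action.

For a fixed $x$, the reward $x(A^*)$ is a sum of independent $[0,1]$ variables with total mean $K/N$. So $\mathbb E\,N^{x(A^*)}\le e^K$. By Jensen's inequality, the expected maximum of $x(A^*)$ over all states is at most
$$\frac{H\ln2+K}{\ln N}\le\frac K2.$$
The basis $A^*$ earns $K$ in every episode. ∎

### 4.5 Summary of Theoretical Results

| Algorithm | Weights | Regret | Memory |
|---|---|---|---|
| OMM [19] | i.i.d. | $\tilde O(\sqrt{KLn})$ | $\tilde O(L)$ |
| Mirror descent [1] | adversarial | $O(\sqrt{KLn})$ | $L$ numbers |
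| SMM (Theorem 2) | oblivious adversarial | $\tilde O(\sqrt{KLn})$ | $\tilde O(K)$ |

In the worst case over matroids, and up to logarithmic factors, regret and memory do not trade off. The least memory that permits sublinear regret already permits the minimax regret.

The restriction to oblivious adversaries is necessary. Against an adversary that sees past actions, sublinear regret requires $\tilde\Omega(\sqrt L)$ memory, even for $K=1$ and full feedback [23].

## 5 Related Work

Later work on matroid bandits obtained asymptotically optimal regret [26], sublinear time per episode for several classes of matroids [27], and simultaneous stochastic and adversarial guarantees [6]. These algorithms keep information on every item. Linear generalization [28] removes the dependence on $L$, but assumes that the mean weights are linear in known features.

Memory bounds for prediction with experts were introduced by Srinivas et al. [25] and developed by Peng and Zhang [24]. The closest work to ours is that of Peng and Rubinstein [23]. For $K=1$ and full feedback, they obtain regret $\tilde O(\sqrt{Ln/H})$ with $H$ bits. Three of our design principles come from their paper:

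- merging pools along a dyadic tree;
- keeping sampled items passive, so that they do not affect their own eviction;
- separating the maintenance of the pool from the choice of actions.

Treating bases as experts in their algorithm would give regret exponential in $K$, and would still require full feedback.

For bandit feedback and $K=1$, Liau et al. [20] treat stochastic rewards in constant space, and Xu and Zhao [30] treat adversarial rewards in sublinear space. Braverman et al. [3] and Brukhim et al. [4] obtain regret growing as $n^{2/3}$ with polylogarithmic memory. Xing et al. [29, Appendix D] take up the same rank-one problem. We claim no priority for $K=1$. Our contribution is the optimal dependence on $K$, $L$ and $n$ for all matroids.

Several of our tools are known.

- Lemma 7 is a continuous form of the sampling lemma of Karger, Klein and Tarjan [16].
- The spanning step in Lemma 6 follows Karger's matroid sampling [15].
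- The top particle of an item acts as a perturbed cumulative weight, as in follow-the-perturbed-leader [11, 14].
- Lemma 5 combines repeated sampling, in the spirit of Clarkson [7], with a sample compression argument [21].
- The players combine entropic mirror descent [1, 17], fixed share [5, 12, 13] and implicit exploration [18, 22].

## 6 Conclusions

A maximum-weight basis of any matroid can be learned at the minimax rate with little more memory than is needed to store the answer. This holds with semi-bandit feedback and without stochastic assumptions.

The result is theoretical. The logarithmic factors are large, and we have not tried to reduce them or to evaluate SMM empirically. We also do not prove a gap-dependent bound. Finally, our analysis relies on the fact that $K$ items can price the whole ground set. It is open whether a similar summary exists for matchings or for matroid intersection.

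## A Technical Lemmas

### Proof of Lemma 1

(a) Draw an independent set $A$ with marginals $c+z$. Mark each $e\in A$ with probability $z(e)/(c(e)+z(e))$.

A marked item $e$ is spanned by $\{v\ge\mathrm{cl}(v)(e)\}$, but not by $A\setminus\{e\}$. So some item $e'$ with $v(e')\ge\mathrm{cl}(v)(e)$ is not spanned by $A\setminus\{e\}$. Replace $e$ by $e'$, and do so for the marked items one at a time. Let $z'$ be the marginals of the replacements.

(b) Sparsity gives $g+f\in\mathcal P$. Starting from $g+f$, add as much of $x$ as possible, in order of decreasing $q$. Call the added vector $x'$.

Fix an integer $y$, and let $x_y$ be $x$ restricted to $\{q>y\}$. By (1),
$$(x-x')(\{q>y\})=\max_Z\big((x_y+g+f)(Z)-\mathrm{rk}(Z)\big).$$
Let $Z$ attain the maximum, and put $m(y')=\mathrm{rk}(Z)-\mathrm{rk}(Z\cap\{q>y'\})$. For $y'\le y$, comparing $Z$ with $Z\cap\{q>y'\}$ gives
$$m(y')\le(g+f)(Z\cap\{q\le y'\}).$$
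Apply this at $y'-\delta$. Sparsity and submodularity then give
$$m(y'-\delta)\le\tfrac12\,\mathrm{rk}(Z\mid\{q>y'\})\le\tfrac12\,m(y').$$
Hence $m(y-\lambda\delta)\le K2^{-\lambda}<1$. So $Z$ lies in the flat $\{q>y-\lambda\delta\}$. Since $x_y+g\in\mathcal P$,
$$(x-x')(\{q>y\})\le f(Z)\le f(\{q>y-\lambda\delta\}).$$
Taking $y=-1$ bounds $|x-x'|$. Summing over $y\ge0$ bounds $q\cdot(x-x')$. ∎

### Proof of Lemma 2

We first specify the player. Let $\phi=1/(nS)$. The player stores a weight $\omega_t(e)$ for each available item, and a newly available item has weight $\phi$. Over its feasible set, the player approximately minimizes
$$\sum_e(x(e)+\phi)\Big(\ln\frac{x(e)+\phi}{\omega_t(e)}-1\Big).$$
With $\nabla_t=\ln((x_t+\phi)/\omega_t)$, we require that $(u-x_t)\cdot\nabla_t\ge-1/n$ for all feasible $u$.

Let $o_t(e)$ indicate that this player is drawn and that $e\in A^t$. Set
$$\hat w_t(e)=1-\frac{(1-w_t(e))\,o_t(e)}{\pi x_t(e)+\eta},\qquad z_{t+1}=(x_t+\phi)\,e^{\eta\hat w_t}.$$
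The next weight $\omega_{t+1}$ is $z_{t+1}$ rounded up to a multiple of $\phi$. It takes $O(\lambda)$ bits per item.

For a feasible $u_t$, the inequality $a\ln(a/b)\ge a-b$ gives
$$\eta\,u_t\cdot\hat w_t\le u_t\cdot(\ln z_{t+1}-\ln\omega_t)+|\omega_t|-|x_t+\phi|+O(\lambda/n).$$
Since $|\eta\hat w_t(e)|\le1$,
$$|\omega_{t+1}|\le|x_t+\phi|+\eta\,x_t\cdot\hat w_t+\eta^2x_t\cdot\hat w_t^2+3/n.$$

Decompose each sequence $u_t(e)$ by its level sets into weighted time intervals. Their total weight is $Q=\frac12\sum_t|u_t-u_{t-1}|$. On each such interval, $\omega_{t+1}\ge z_{t+1}$, so the logarithms telescope to at most $\ln(6/\phi)\le\lambda$. Therefore
$$\sum_tu_t\cdot\hat w_t\le\frac{\lambda Q+O(\lambda)}\eta+\sum_t\big(x_t\cdot\hat w_t+\eta\,x_t\cdot\hat w_t^2\big).$$

Next, $\eta/(a+\eta)\le\ln(1+\eta/a)$ for $a>0$. This implies that $e^{\eta(w_t(e)-\hat w_t(e))}$ has conditional mean at most one. So, with high probability, $\sum_t(w_t(e)-\hat w_t(e))\le\lambda/\eta$ for every item and every time interval. On this event,
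$$\sum_tu_t\cdot(w_t-\hat w_t)\le\lambda Q/\eta.$$

Since $2\lambda/\eta=\kappa_0$, the lemma holds with
$$\Gamma=\sum_t\big(x_t\cdot(\hat w_t-w_t)+\eta\,x_t\cdot\hat w_t^2\big)+O(\lambda/\eta).$$
The two terms in the sum have conditional means at most $\eta S/\pi$ and $2\eta S/\pi$. ∎

### Proof of Lemma 3

All three parts use induction on the scale. If a short node $F$ is not clean, it is the disjoint union of a failed node $F'$ and at most $d$ other nodes. These are the siblings along the path from $F'$ up to $F$.

(a) Compare the definitions term by term, using (4) and $b_{s+1}=b_s+2h$. The only unmatched term is $W_F(e)$ in $V_F^{s+1}(e)$, when $F$ is short but not clean.

In that case, split $F$ as above and use $p_{F'}(e)\ge W_{F'}(e)+B-h$. This gives
$$V_{F_1}^{s+1}(e)+V_{F_2}^{s+1}(e)-b_{s+1}\ge W_F(e)+B-h-a_{s+1}-d\,b_{s+1}\ge W_F(e).$$
So the unmatched term is redundant.

(b) Let $F$ be short and inside the node of a guide job for $e$. We claim that the vector $v$ of Step 1 satisfies
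$$v(e)\ge W_F(e)-\kappa-2h.$$
For a clean $F$, this follows from (4). Otherwise, split $F$ as above. The failed node has $q_{F'}^0(e)\ge W_{F'}(e)+B-h$. By induction, each of the other nodes falls short by at most $\kappa+2h$. The claim follows, because $q^0$ is superadditive over children and $B\ge h+d(\kappa+2h)$.

If $|F|=\tau_{k+1}$, adding the bounds for the two children gives a shortfall of at most $2\kappa+4h=\kappa_{k+1}$. Every item of $P_F^{k+1}$ has a guide job. So $v$ dominates the vector whose image under $\mathrm{cl}_F^{k+1}$ is $\alpha_F^{k+1}$.

(c) Write $\alpha=\alpha^k$. We prove three statements together.

- A particle arriving at a node $F$ of scale $i$ has height at most $\alpha_F(e)+1+i(\kappa+2h)$.
- We have $q_F^r\le\alpha_F$ and $p_F\le\alpha_F$.
- We have $\hat V_F\le\alpha_F(e)+\kappa+h$.

The first follows from the statements for the children, because $\alpha_F\ge\alpha_{F_1}+\alpha_{F_2}$ and a cut is at most the price.

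For the second, (4) gives $D_F-\kappa-h\le W_F(e)-\kappa$ for every guide job, and its item lies in $P_F^k$. Monotonicity of $\mathrm{cl}_F^k$ gives $q_F^r\le\alpha_F$. Since $\lambda^2h\ge1+d(\kappa+2h)$, every term in Step 3 is at most $\alpha_F$. As $\alpha_F$ is a price, $p_F\le\alpha_F$.

The third follows term by term from Step 4, using $b_s\ge\kappa$. ∎

### A sampling lemma

**Lemma 7.** *Let $V\in\mathbb R^E$. Let $Y(e)$, $e\in E$, be independent, with $\Pr[Y(e)\le y]\le e^{-\gamma(V(e)-y)}$ for all $y$. Then, except with probability $2e^{-\lambda}$,*
$$\sum_e\big(V(e)-\mathrm{cl}(Y)(e)\big)^+\le2K\lambda/\gamma.$$

*Proof.* By monotonicity, we may take $Y(e)$ to be the top point of a Poisson process of rate $\gamma$ on $(-\infty,V(e)]$, independently for each item.

Sweep $y$ downward. Call $(e,y)$ *exposed* if $y\le V(e)$ and $e$ is not spanned by the items with a point above $y$. The sum in the lemma is the total length of the exposed region.

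Exposure at $y$ depends only on the points above $y$. So exposed points arrive at rate $\gamma$ per unit of exposed length. Each raises the rank by one, and nothing is exposed after $K$ of them. The total length $X$ is therefore a sum of $K$ independent exponential variables of rate $\gamma$. Hence $\mathbb E\,e^{\gamma X/2}=2^K$, and
$$\Pr[X>2K\lambda/\gamma]\le(2e^{-\lambda})^K\le2e^{-\lambda}.\qquad∎$$
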